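# Serial Dependence and the Limits of High-Dimensional Nonparametric Local Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives matching upper and lower bounds for estimating nonlinear impulse responses from $T$ observations with $p\ge(\log T)^8$ controls. The controls are exogenous, mutually independent Gaussian AR(1) processes, and policy depends on the past only through their current value. Outcomes are bounded and mixing, overlap holds, and the nuisance functions are Lipschitz, with no sparsity. Let $q=\min(p,T)$. With a known common autoregressive root, the product of the minimax nuisance rates is $\log q/\log T$. This is also the minimax error for the impulse response with independent data, and at every positive horizon when outcome dynamics are unrestricted. On impact, however, any fixed positive root lowers the minimax error to $\sqrt{\log q}/\log T$. The impact response is thus consistently estimable with arbitrarily many controls, even when neither nuisance function is. With unknown, heterogeneous roots bounded away from zero and one, the sharp dimension-free rate on impact is $1/\log\log T$.

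**Keywords:** Local projections, minimax lower bounds, double robustness, serial dependence, many controls.
**JEL:** C14, C22, C55

## 1 Introduction

This paper determines how accurately a nonlinear impulse response can be estimated in a time series model with many controls and dense, nonparametric confounding. We show that serial correlation in the controls can make the problem strictly easier than it is under random sampling. We find the exact order of the gain, and show that it depends on the horizon.

Our starting point is the high-dimensional nonparametric local projection (HDNLP) of Huang, Jordà, Marcellino and Tornese (2026). It smooths the doubly robust pseudo-outcome of Kennedy et al. (2017) over the policy variable. Their Theorem 1 gives the usual nonparametric rate, provided that the product of the errors in two nuisance functions is negligible. These functions are the conditional mean and the stabilized weights. Serial dependence is treated as an obstacle and handled by leaving gaps between folds (Semenova et al., 2023). Ballinari and Wehrli (2024), Ciganovic et al. (2026) and Gonçalves et al. (2026) likewise recover guarantees of the kind known for independent data.

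We ask whether the product of nuisance errors is the right limit for a time series. We borrow the controls from the nonlinear simulation design of Huang et al., where they are exogenous Gaussian AR(1) processes. We let their number $p\ge(\log T)^8$ be arbitrarily large and let the nuisance functions be arbitrary Lipschitz functions. Under Assumption 1 below, with a known common root $\rho$ and $q=\min(p,T)$, the minimax rates are as follows.

| | $\rho=0$ | fixed $\rho\in(0,1)$ |
|---|---|---|
| Product of the two nuisance rates | $\log q/\log T$ | $\log q/\log T$ |
| Response at horizon $h\ge1$ | $\log q/\log T$ | $\log q/\log T$ |
| Response on impact | $\log q/\log T$ | $\sqrt{\log q}/\log T$ |

If $p$ grows like any positive power of $T$, five of the six entries are bounded away from zero. The sixth is of order $(\log T)^{-1/2}$. The faster rate extends to a positive horizon if current policy and controls suffice for forecasting the outcome at that horizon. With unknown, heterogeneous roots bounded away from zero, the impact response remains estimable in any dimension, at the sharp rate $1/\log\log T$.

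For independent data, the product of nuisance errors is unimprovable for standard causal functionals when nothing else is known about the nuisances (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025). Higher-order influence functions improve on it under smoothness in fixed dimension (Robins et al., 2008; Bonvini and Kennedy, 2022; Zhang et al., 2026). In our model, no method can gain more than a constant factor with independent data. Our estimator has the chain structure of a higher-order influence function, but it links neighboring dates and uses the law of motion between them. It thereby goes below the independent-data lower bound.

Future treatments have long served as negative controls (Flanders et al., 2011; Miao et al., 2024), and Hochsprung et al. (2025) use time structure to identify effects in linear systems with latent confounders. Our argument needs neither linearity nor a completeness condition. In learning theory, correlated samples are known to help in other problems (Bshouty et al., 2005; Dutt et al., 2021; Cornacchia et al., 2026). In particular, Bshouty et al. use correlated pairs to measure Fourier mass weighted by powers of the correlation, as we do. Kong and Valiant (2018) use polynomial approximation to estimate a functional of a regression that cannot itself be learned. Our lower bounds combine moment matching, as in Cai and Low (2011), with mixtures in the style of Robins et al. (2009). To our knowledge, the rates in the table and the separation between horizons are new.

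The model is deliberately stylized. It excludes feedback from policy to the controls and inertia in the policy rule. The results concern orders of magnitude, and we do not provide a limiting distribution.

Section 2 explains the mechanism in an example. Section 3 sets out the model and the estimator, Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

## 2 An illustrative example

Suppose that $X_t=m_X(\boldsymbol W_t)+\epsilon_t$, where $\epsilon_t$ is an independent policy shock, and let $m_Y(\boldsymbol W_t)=\mathbb E[Y_t\mid\boldsymbol W_t]$. To remove confounding from $\mathbb E[X_tY_t]$, one must subtract $\mathbb E[m_X(\boldsymbol W_t)m_Y(\boldsymbol W_t)]$. A doubly robust estimator does this by learning both functions.

Now let the controls be independent standard Gaussian AR(1) processes with root $\rho$. Split each function into its Hermite components $m_{X,k}$ and $m_{Y,k}$ of degree $k$, and define

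$$\chi(r)=\sum_{k\ge0}r^k\,\mathbb E[m_{X,k}(\boldsymbol W_t)\,m_{Y,k}(\boldsymbol W_t)].$$

The confounding term is $\chi(1)$. Mehler's formula gives $\mathbb E[Y_tX_{t+l}]=\chi(\rho^l)$ for $l\ge1$. Leads of policy therefore reveal $\chi$ at $\rho,\rho^2,\dots$, whatever the number of controls.

Extrapolating from $N$ of these values to $r=1$ is exact for degrees below $N$. For Lipschitz functions, the remaining degrees contribute $O(1/N)$ in every dimension. The extrapolation weights grow like $e^{CN^2}$, so a sample of size $T$ supports $N\asymp\sqrt{\log T}$. If $p$ is small relative to $T$, reweighting by the observed controls also reveals $\chi$ at about $\log T/\log p$ points near each $\rho^l$. This accounts for the last entry of the table.

The argument fails for $Y_{t+1}$. That outcome can depend on the part of $\boldsymbol W_t$ left unexplained by $\boldsymbol W_{t-1}$ and $\boldsymbol W_{t+1}$. This residual confounds $X_t$, yet it is independent of the controls at every other date.

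## 3 Local projections with autoregressive controls

### 3.1 Model

We observe $\boldsymbol Z_t=(Y_t,X_t,\boldsymbol W_t')'\in[-1,1]\times[0,1]\times\mathbb R^p$ for $t=1,\dots,T$. The process is strictly stationary, with history $\mathcal F_t$. For a fixed horizon $h$ and fixed policy levels $x_0\ne x_1$, define

$$\mu_h(x,\boldsymbol w)=\mathbb E[Y_{t+h}\mid X_t=x,\boldsymbol W_t=\boldsymbol w],\qquad \phi_h(x)=\mathbb E\,\mu_h(x,\boldsymbol W_t),\qquad \theta_h=\phi_h(x_1)-\phi_h(x_0).$$

Under unconfoundedness, $\phi_h$ is the average structural function and $\theta_h$ is the impulse response studied by Huang et al. Fix $\bar\rho\in(0,1)$, $B>1$, $L>0$ and $M\ge h+2+(1-\sqrt{\bar\rho})^{-1}$.

**Assumption 1 (DGP).**

(a) $W_{j,t}=\rho_jW_{j,t-1}+(1-\rho_j^2)^{1/2}e_{j,t}$, where $\rho_j\in[0,\bar\rho]$ and $\boldsymbol e_t\sim N(0,I_p)$ is independent of $\mathcal F_{t-1}$.

(b) Given $\mathcal F_{t-1}$ and $\boldsymbol W_t$, the policy $X_t$ has a density $f(\cdot\mid\boldsymbol W_t)$ with $1/B\le f\le B$.

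(c) The functions $f$ and $\mu_h$ are $L$-Lipschitz in $(x,\boldsymbol w)$ for the Euclidean norm.

(d) The strong mixing coefficients of $\boldsymbol Z_t$ satisfy $\sum_{k\ge1}\alpha(k)^{1/2}\le M$.

Part (c) allows every control to matter. Subject to (c) and (d), the outcome may depend in any way on its own lags and on current and past policy and controls. The stabilized weights are $\pi(x,\boldsymbol w)=f_X(x)/f(x\mid\boldsymbol w)$, where $f_X$ is the marginal density of policy.

Throughout, $c$ and $C$ are positive constants that depend only on the fixed quantities, and never on $T$, $p$ or the roots. The symbol $\asymp$ has the same convention, and $T$ is taken sufficiently large.

Let $\gamma=N(0,I_p)$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\gamma)$, whose orthonormal Hermite basis is $\{H_{\boldsymbol a}\}$. For $z\in[0,1)$, let $\gamma_z(\cdot\mid\boldsymbol w)$ be the $N(z\boldsymbol w,(1-z^2)I_p)$ density and $P_z$ the associated transition operator. Mehler's formula states that $P_zH_{\boldsymbol a}=z^{|\boldsymbol a|}H_{\boldsymbol a}$ (Janson, 1997).

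### 3.2 Estimation

Fix $x$, and set $b=1/\log T$ and $J=\lceil B^2\log\log T\rceil$. Take an interval $\mathcal I\subset[0,1]$ of length $b$ containing $x$, and let $D_t=b^{-1}1\{X_t\in\mathcal I\}$. Define

$$F(\boldsymbol W_t)=\mathbb E[D_t\mid\boldsymbol W_t],\qquad G(\boldsymbol W_t)=\mathbb E[D_tY_{t+h}\mid\boldsymbol W_t],\qquad R=1-F/B.$$

Then $0\le R\le\nu:=1-B^{-2}$. The ratio $G/F$ is a weighted average of $\mu_h$ over $\mathcal I$, so

$$\phi_h(x)=\langle G,1/F\rangle+O(b)=\frac1B\sum_{j\ge0}\langle G,R^j\rangle+O(b).\tag{1}$$

We estimate each term of (1) without estimating $G$ or $R$.

A *filter* is a collection of weights $\kappa_{t,l}=\kappa_l(\boldsymbol W_t,\dots,\boldsymbol W_{t+l})$, for leads $h<l\le h+C\log T$, such that

$$\sum_l\mathbb E[\kappa_{t,l}\,g(\boldsymbol W_{t+l})\mid\mathcal F_{t+h}]=(Qg)(\boldsymbol W_t)\quad\text{for all }g\in L^2(\gamma),\tag{2}$$

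where $QH_{\boldsymbol a}=Q_{\boldsymbol a}H_{\boldsymbol a}$ and $0\le Q_{\boldsymbol a}\le1$. The filter has *resolution* $N$ if $1-Q_{\boldsymbol a}\le(1+|\boldsymbol a|)/N$ for every $\boldsymbol a$. Its *cost* is $\sum_l(\mathbb E|\kappa_{t,l}|^{4J})^{1/(4J)}$. The zero filter has resolution one and no cost.

> **Algorithm: Local projections with extrapolated leads**
>
> 1. For each $j=1,\dots,J$, choose a filter of cost at most $T^{1/(8j)}$. Starting from $S_t^0=1$, apply the recursion
> $$S_t^{i+1}=\sum_l\kappa_{t,l}\,(1-D_{t+l}/B)\,S^i_{t+l}$$
> $j$ times with this filter. Call the result $S_{t,j}$, and put $S_{t,0}=1$.
> 2. With $T_0=\lfloor T/2\rfloor$, compute
> $$\hat\phi_h(x)=\frac1{BT_0}\sum_{t=1}^{T_0}D_tY_{t+h}\sum_{j=0}^JS_{t,j},\qquad\hat\theta_h=\hat\phi_h(x_1)-\hat\phi_h(x_0).$$

**Filters for a known common root.** Take distinct nodes $z_1,\dots,z_N\in[0,1)$ and attach a lead $l_i>h$ to each. Set

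$$\kappa_{t,l}=\sum_{i:\,l_i=l}\ell_i\,\frac{\gamma_{z_i}(\boldsymbol W_{t+l}\mid\boldsymbol W_t)}{\gamma_{\rho^{l-h}}(\boldsymbol W_{t+l}\mid\boldsymbol W_{t+h})},\qquad\ell_i=\prod_{j\ne i}\frac{1-z_j}{z_i-z_j}.\tag{3}$$

The denominator is the density of $\boldsymbol W_{t+l}$ given $\mathcal F_{t+h}$, so (2) holds with $Q=\sum_i\ell_iP_{z_i}$. We use three sets of nodes, with $m$ and $n$ chosen in Appendix A.

- **Type I** ($h=0$): the node $\rho^l$ at lead $l$, for $l=1,\dots,n$. The weights are constants.
- **Type II** ($h=0$): the nodes $\rho^l+ip^{-3}$, $0\le i<m$, at lead $l$, for $l=1,\dots,n$.
- **Type III** (any $h$): the nodes $ip^{-3}$, $0\le i<m$, all at lead $h+\lceil2\log p/\log(1/\bar\rho)\rceil$.

Type III uses nearly independent pairs, as conventional higher-order corrections do. Type II combines that device with the extrapolation of Section 2.

**A filter for unknown roots.** For $h=0$, take $\kappa_{t,l}=(-1)^{l-1}\binom nl$ for $l=1,\dots,n$. Then $Q=I-(I-P)^n$, where $P$ is the one-step transition operator of the controls. This *binomial filter* uses neither the roots nor the controls.

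## 4 Minimax properties

We first suppose that all controls share a known root $\rho$. Let $\mathcal R_h=\inf_{\hat\theta}\sup\mathbb E|\hat\theta-\theta_h|$. The infimum is over all estimators, and the supremum is over all processes that satisfy Assumption 1 with this root. Write

$$q=\min(p,T),\qquad\Delta=\min\{\log(1/\rho),\ \log q\}.$$

**Theorem 1 (Impulse responses).** *Suppose that Assumption 1 holds with a known common root $\rho\in[0,\bar\rho]$, and that $p\ge(\log T)^8$.*

*(a) On impact,*
$$\mathcal R_0\asymp\frac{\sqrt{\Delta\log q}}{\log T}.$$
*For $\rho=0$, the lower bound holds even over i.i.d. processes.*

*(b) For every fixed $h\ge1$,*
$$\mathcal R_h\asymp\frac{\log q}{\log T}.$$

*(c) For fixed $h\ge1$, the minimax rate is that of part (a) on the subclass where*
$$\mathbb E[Y_{t+h}\mid\mathcal F_{t-1},X_t,\boldsymbol W_t]=\mu_h(X_t,\boldsymbol W_t).\tag{4}$$

For $h=0$, the possible laws of a single observation are the same for every $\rho$. The gain in part (a) therefore comes from dependence alone. For a small fixed accuracy $\epsilon$ and large $p$, independent sampling requires $p^{c/\epsilon}$ observations. With a fixed positive root, $\exp(O(\epsilon^{-2}))$ observations suffice, however large $p$ is.

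Very little dependence is needed. When $p\ge T$, uniformly consistent estimation on impact is possible if and only if $\log(1/\rho)=o(\log T)$.

Parts (b) and (c) show what is lost when the outcome may respond to the controls at several dates. Condition (4) is a familiar reading of a local projection, but it is strong when the controls are exogenous. It leaves no direct role for policy dated before $t$ in forecasting $Y_{t+h}$.

The next result shows that dependence does not help with the nuisance functions.

**Theorem 2 (Nuisance functions).** *Under the conditions of Theorem 1, for every fixed $h\ge0$,*

$$\inf_{\hat\mu}\sup\mathbb E\|\hat\mu-\mu_h(x_0,\cdot)\|^2\ \asymp\ \inf_{\hat\pi}\sup\mathbb E\|\hat\pi-\pi(x_0,\cdot)\|^2\ \asymp\ \frac{\log q}{\log T}.$$

The product of the best worst-case nuisance errors is thus of order $\log q/\log T$. This product is the quantity behind Assumption 3(c) of Huang et al. By Theorem 1(b), no estimator improves on its order at positive horizons. By Theorem 1(a), its order can be improved on impact by exactly the factor $\sqrt{\log q/\Delta}$. The processes used in the lower bounds are unconfounded, are geometrically $\beta$-mixing for each $p$, and have infinitely differentiable average structural functions.

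Our last result allows heterogeneous roots, as in the simulation design of Huang et al.

**Theorem 3 (Unknown heterogeneous roots).** *Fix $\underline\rho\in(0,\bar\rho)$. Suppose that Assumption 1 holds with $h=0$ and all $\rho_j\in[\underline\rho,\bar\rho]$.*

*(a) For every $p\ge1$, the estimator with binomial filters satisfies $\mathbb E|\hat\theta_0-\theta_0|\le C/\log\log T$. It uses only $B$ and the series $(Y_t,X_t)$.*

*(b) If $p\ge T^{13}$, there are roots in $[\underline\rho,\bar\rho]$ for which every estimator has worst-case error at least $c/\log\log T$. This holds even if the roots are known and the controls are observed.*

A common root thus matters for speed, but consistency does not require it. Part (a) also shows that, in this model, the impact response is identified when the controls are unobserved.

## 5 Conclusion

With many exogenous Gaussian autoregressive controls and Lipschitz confounding, the product of nuisance errors is not always the limit for a nonparametric local projection. Under a known common root, it is the exact rate at positive horizons with unrestricted outcome dynamics. On impact, neighboring observations carry information that permits a strictly faster rate and consistency in any dimension.

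Two questions remain open. One is whether the gain survives feedback from policy to the controls. The other is whether the filters, applied to the residuals of a fitted HDNLP, reduce bias at realistic sample sizes.

## Appendix A. Upper bounds

**Lemma 1.** *If the $j$th filter in the algorithm has resolution $N/j$ for each $j\le J$, then $\mathbb E|\hat\phi_h(x)-\phi_h(x)|\le C(1/N+1/\log T)$.*

*Proof.* Fix $j$ and its filter, and let $R$ also denote multiplication by $R$.

*Mean.* We claim that $\mathbb E[S^i_t\mid\mathcal F_{t+h}]=((QR)^i1)(\boldsymbol W_t)$. Suppose this holds for $i$, and write $g=(QR)^i1$. Then $\mathbb E[S^i_{t+l}\mid\mathcal F_{t+l}]=g(\boldsymbol W_{t+l})$. By Assumption 1(b), conditioning further on $(\mathcal F_{t+l-1},\boldsymbol W_{t+l})$ replaces $1-D_{t+l}/B$ by $R(\boldsymbol W_{t+l})$. Since $l>h$, equation (2) gives the claim for $i+1$. Hence

$$\mathbb E[D_tY_{t+h}S_{t,j}]=\langle G,(QR)^j1\rangle.\tag{5}$$

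*Bias.* Let $\|g\|_*^2=\|g\|^2+\|\nabla g\|^2=\sum_{\boldsymbol a}(1+|\boldsymbol a|)\langle g,H_{\boldsymbol a}\rangle^2$. By the definition of resolution,

$$|\langle g,(I-Q)g'\rangle|\le (j/N)\|g\|_*\|g'\|_*.$$

The operator $Q$ increases neither $\|g\|$ nor $\|\nabla g\|$. Also $\|Rg\|\le\nu\|g\|$ and $\|\nabla(Rg)\|\le\nu\|\nabla g\|+L\|g\|$. As $G$ is bounded and Lipschitz, induction shows that $\|GR^i\|_*$ and $\|R(QR)^i1\|_*$ are at most $C(i+1)\nu^i$. The telescoping identity

$$\langle G,R^j\rangle-\langle G,(QR)^j1\rangle=\sum_{i=0}^{j-1}\big\langle GR^i,(I-Q)R(QR)^{j-1-i}1\big\rangle$$

then bounds the bias of term $j$ by $Cj^4\nu^j/N$. These bounds sum to $C/N$. Smoothing and truncation in (1) add $O(b+\nu^J)=O(1/\log T)$.

*Variance.* We have $|1-D_t/B|\le1/b$. Expanding $S_{t,j}$ and applying Hölder's inequality gives

$$\|D_tY_{t+h}S_{t,j}\|_4\le b^{-j-1}T^{1/8}\le T^{1/8+o(1)}.$$

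This variable involves at most $(\log T)^2$ consecutive dates. The inequality of Davydov (1968) bounds a covariance by $C\alpha^{1/2}$ times the product of the $L^4$ norms. With Assumption 1(d), it shows that the time average has variance at most $T^{-3/4+o(1)}$. The sum of the $J+1$ standard deviations is $o(1/\log T)$. ∎

Let $\Phi_k$ denote the sum of all monomials of degree $k$ in its arguments, with $\Phi_k=0$ for $k<0$. Newton's interpolation formula for $r^k$ is the identity

$$r^k=\underbrace{\sum_{i=0}^{N-1}\Phi_{k-i}(z_1,\dots,z_{i+1})\prod_{j\le i}(r-z_j)}_{I_k(r)}\ +\ \Phi_{k-N}(z_1,\dots,z_N,r)\prod_{j\le N}(r-z_j).\tag{6}$$

It also holds with repeated nodes.

For the filter (3), the eigenvalue of $Q$ at degree $k$ is $\sum_i\ell_iz_i^k=I_k(1)$. By (6),

$$1-I_k(1)=\prod_j(1-z_j)\sum_{i=0}^{k-N}\Phi_i(z_1,\dots,z_N).$$

This is zero for $k<N$. It always lies in $[0,1]$, because $\sum_{i\ge0}\Phi_i=\prod_j(1-z_j)^{-1}$. So (3) has resolution equal to its number of nodes.

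**Lemma 2.** *Under the conditions of Theorem 1, put $\Delta_0=\Delta$ and $\Delta_h=\log q$ for $h\ge1$. For every $\Lambda\in(0,\log T]$, there is a filter with cost at most $e^\Lambda$ and resolution $c\Lambda/\sqrt{\Delta_h\log q}$.*

*Proof.* We first bound the costs of Types II and III when $p\le T$ and $m\le\log T$. For $z,z'\in[0,\sqrt{\bar\rho}]$, differentiation gives

$$|\log\gamma_z(\boldsymbol w'\mid\boldsymbol w)-\log\gamma_{z'}(\boldsymbol w'\mid\boldsymbol w)|\le C|z-z'|(p+|\boldsymbol w|^2+|\boldsymbol w'|^2).$$

Apply this directly for Type II. For Type III, compare numerator and denominator with $\gamma_0$, which does not depend on $\boldsymbol w$. In both cases each density ratio in (3) is at most

$$\exp\{Cp^{-2}(p+|\boldsymbol W_t|^2+|\boldsymbol W_{t+h}|^2+|\boldsymbol W_{t+l}|^2)\}.$$

By Hölder's inequality and the chi-squared moment generating function, its $L^{4J}$ norm is at most 2.

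For Type III, $|\ell_i|\le p^{3m}$. We use Type II only when $\Delta=\log(1/\rho)<\log p$, and we take $n=\lceil\sqrt{\log p/\Delta}\rceil$. Then $(n-1)^2\Delta\le\log p$ and $\rho^{n-1}\ge1/p$. Nodes at different leads are therefore at least $(1-\bar\rho)\rho^{n-1}/2$ apart, and

$$|\ell_i|\le p^{3m}(C\rho^{-(n-1)})^{m(n-1)}\le p^{Cm}.$$

Both types thus have cost at most $p^{C_1m}$, for some constant $C_1\ge1$.

Suppose that $\Lambda\ge C_1\log p$. Then $q=p$, and we take $m=\lfloor\Lambda/(C_1\log p)\rfloor$. If $\Delta_h=\log q$, use Type III, with resolution $m$. Otherwise use Type II, with resolution $mn$. Either choice proves the claim.

Suppose instead that $\Lambda<C_1\log p$. Then $\Lambda\le C_1\log q$, so resolution $c\sqrt{\Lambda/\Delta_h}$ suffices. If $\Delta_h=\log q$, the zero filter achieves this. Otherwise use Type I, whose cost is at most $n(C\rho^{-(n-1)})^{n-1}\le e^{C_2n^2\Delta}$. Take $n=\lfloor\sqrt{\Lambda/(C_2\Delta)}\rfloor$, and use the zero filter if $n=0$. ∎

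**Upper bounds in Theorem 1.** For (a) and (b), apply Lemma 2 with $\Lambda=\log T/(8j)$ and then Lemma 1.

For (c), use the filters for $h=0$ with lags in place of leads, and average over $T/4\le t\le3T/4$. By (4), $\mathbb E[D_tY_{t+h}\mid\mathcal F_{t-1},\boldsymbol W_t]=G(\boldsymbol W_t)$. The process $(X_t,\boldsymbol W_t)$ is time reversible, since its density is that of the reversible control path times $\prod_tf(x_t\mid\boldsymbol w_t)$. Hence (5) still holds, and the bias and variance bounds are unchanged. ∎

**Proof of Theorem 3(a).** Take $n=\lfloor\log T/(8j)\rfloor$, so that the cost is at most $2^n\le T^{1/(8j)}$. We have

$$0\le1-Q_{\boldsymbol a}=\Big(1-\prod_i\rho_i^{a_i}\Big)^n\le\exp(-n\underline\rho^{|\boldsymbol a|}).$$

This is at most $e^{-\sqrt n}$ when $|\boldsymbol a|\le\log n/(2\log(1/\underline\rho))$, and it is always at most one. The resolution is thus $c\log n\ge c'\log\log T$ for all $j\le J$. Apply Lemma 1. ∎

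**Upper bounds in Theorem 2.** Take $x=x_0$ and $N=\lfloor\log T/(2\log(3p+3))\rfloor$. Estimate the Hermite coefficients of $F$ and $G$ of degree below $N$ by sample means of $D_tH_{\boldsymbol a}(\boldsymbol W_t)$ and $D_tY_{t+h}H_{\boldsymbol a}(\boldsymbol W_t)$.

There are at most $(p+1)^N$ such coefficients, and hypercontractivity gives $\|H_{\boldsymbol a}\|_4\le3^{|\boldsymbol a|/2}$ (Janson, 1997). By Davydov's inequality, the total variance is at most $Cb^{-2}T^{-1/2}$. The squared truncation error is at most $C/(N+1)\le C\log q/\log T$.

Clip $\hat G$ to $[-B,B]$. Clip $\hat F$ and the sample mean $\bar D$ to $[1/B,B]$. Then $\hat\mu=\hat G/\hat F$ and $\hat\pi=\bar D/\hat F$ attain the bound, because smoothing adds only $O(b^2)$. ∎

## Appendix B. Lower bounds

### B.1 Random polynomials

In this appendix $q=\min(p,T)$, except in the proof of Theorem 3(b), where $q=T^{12}$. Set

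$$\delta=q^{-1/4},\qquad m=\lceil12\log T/\log q\rceil,\qquad\varrho=\sqrt{\bar\rho}.$$

Then $\delta^m\le T^{-3}$, and $C^m=T^{o(1)}$ for every constant $C$. Choose an integer $C_0$ such that $\varrho^{C_0}\le1/20$ and

$$\sum_{i\le N}\binom Ki\varrho^{K-i}\le4^{-N}\quad\text{whenever }N\ge1\text{ and }K\ge C_0N.\tag{7}$$

This is possible because the sum is at most $s^{-N}(\varrho+s)^K$ with $s=(1-\varrho)/2$. Below, $K$ is always an integer with $C_0m\le K\le C\log T$. Since $q\ge(\log T)^8$, we have $K\delta\to0$ and $K^3/\sqrt q\to0$.

A *block* of a vector $z$ is $Az/\sqrt q$, where $A$ has $q$ orthonormal rows. A *Gaussian tensor* $\xi$ of order $k$ is a $k$-linear form on $\mathbb R^q$ with independent $N(0,1)$ entries. It satisfies

$$\operatorname{Cov}(\xi[y_1,\dots,y_k],\xi[y_1',\dots,y_k'])=\prod_i y_i\cdot y_i'.$$

A *random polynomial* is a linear combination of Gaussian tensors of orders $1,\dots,K$, evaluated at blocks of $z$. It may involve at most $(\log T)^2$ tensors and $(\log T)^2$ matrices. Distinct tensors are independent. Its *size* is the sum of the absolute coefficients in the combination.

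**Lemma 3.** *Let $u$ be a random polynomial of size at most 10. There is a random function $\tilde u$, bounded by one and $C\sqrt K$-Lipschitz, such that $\mathbb P\{\tilde u(V)\ne\sin u(V)\}=o(1/T)$ for any standard normal $V$ independent of the tensors.*

*Proof.* Let $\Omega$ be the set where all blocks used by $u$ have norm at most $1+1/K$. Define $\Omega'$ likewise with $1+2/K$. It contains the unit neighborhood of $\Omega$. By Gaussian concentration, $\mathbb P(V\notin\Omega)\le(\log T)^2e^{-q/(2K^2)}$.

Fix $z\in\Omega$ and consider one term $\xi[y_1,\dots,y_k]$, with $y_i=A_iz/\sqrt q$. Its gradient is $q^{-1/2}\sum_iA_i^\top g_i$, where $g_i$ is $\xi$ contracted in every slot except the $i$th. We have $\mathbb E|g_i|^2\le e^2q$. For $i\ne j$, we have $\mathbb E[g_ig_j^\top]=y_iy_j^\top\prod_{l\ne i,j}|y_l|^2$.

The gradient therefore has mean square at most $e^2(k+k^2/q)\le2e^2K$. Its component along any unit vector has standard deviation at most $eK/\sqrt q$. For $u$, the root mean square is thus at most $40\sqrt K$, and the directional standard deviations are at most $28K/\sqrt q$. Concentration of the norm of a Gaussian vector gives

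$$\mathbb P\{|\nabla u(z)|>80\sqrt K\}\le e^{-q/K}.$$

Next, the supremum of $|\xi|$ over unit vectors is at most twice its maximum over $1/(2k)$-nets of the $k$ spheres. The product of these nets has at most $(1+4k)^{qk}\le e^{2qk^2}$ points. So the supremum is at most $6K\sqrt q$, except with probability $e^{-q}$. If this bound holds for every tensor, then $\|\nabla^2u\|_{\rm op}\le CK^3/\sqrt q\le1$ on $\Omega'$. In that case set

$$\tilde u(z)=\sin u(z)\cdot(1-\operatorname{dist}(z,\Omega))_+\cdot\min\{1,(1+80\sqrt K-|\nabla u(z)|)_+\}.$$

Otherwise set $\tilde u=0$. This function is locally Lipschitz, with gradient at most $80\sqrt K+3$ almost everywhere. The exceptional probabilities above sum to $o(1/T)$. ∎

Let $\bar w_t$ be the first $q$ coordinates of $\boldsymbol W_t$, divided by $\sqrt q$. These coordinates always share a root. In each construction below, the inner product of two blocks is an average of $q$ i.i.d. products of standard normals. By Bernstein's inequality, it is within $\delta$ of its mean except with probability $2e^{-c\sqrt q}$.

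Let $\mathcal E$ be the event that this holds for all pairs of blocks at all dates in $\mathcal T=\{1-h,\dots,T\}$. Then $\mathbb P(\mathcal E)\to1$. On $\mathcal E$,

$$\Gamma:=\big[(\bar w_s\cdot\bar w_t)^K\big]_{s,t\in\mathcal T}\succeq I/2.\tag{8}$$

Indeed, the diagonal entries are $1+o(1)$. Since $\bar\rho^l+\delta\le\max\{\varrho^l,\delta/(1-\varrho)\}$, each absolute off-diagonal row sum is at most $2\sum_{l\ge1}\varrho^{lK}+(T+h)(C\delta)^m\le1/4$. Gershgorin's theorem gives (8).

### B.2 Two indistinguishable priors

Let $V_t$ be a standard normal vector that has $\bar w_t$ as a block. It is a fixed linear function of $(\boldsymbol W_{t-1},\boldsymbol W_t,\boldsymbol W_{t+1})$, and of $\boldsymbol W_t$ alone if $h=0$. Write $\boldsymbol W$ for the entire path of the controls.

**Lemma 4.** *Let $u_1$ and $v_1$ be random polynomials of size at most 9, each with $O(\log T)$ tensors and matrices. They may share tensors. Put $\Psi_{st}=\operatorname{Cov}(u_1(\boldsymbol W_s),v_1(V_t)\mid\boldsymbol W)$. Suppose that on $\mathcal E$, for all $s\ne t$ in $\mathcal T$,*

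$$1/4\le\Psi_{tt}\le2,\qquad|\Psi_{st}|\le T^{-2}.\tag{9}$$

*Then every estimator of $\theta_h$ has worst-case error at least $c/K$ under Assumption 1.*

*Proof. Step 1: the priors.* Let $u_0$ and $v_0$ be two new Gaussian tensors of order $K$, evaluated at $(\bar w,\dots,\bar w)$. Define

$$u=u_0+u_1,\qquad v=v_0\pm v_1/8.$$

The sign indexes the prior. Take $\tilde u$ and $\tilde v$ from Lemma 3.

Fix a smooth function $\psi$ on $[0,1]$ with $\int\psi=0$, $|\psi|\le1$, $|\psi'|\le1$ and $\psi(x_0)\notin\{0,\psi(x_1)\}$. Let $\varepsilon=c_0/\sqrt K$ for a small constant $c_0$. Given $\boldsymbol W$ and the tensors, draw the pairs $(X_t,Y_{t+h})\in[0,1]\times\{-1,1\}$ independently over $t$, with density

$$\tfrac12\{1+\varepsilon\psi(x)\tilde u(\boldsymbol W_t)+y\,\varepsilon\tilde v(V_t)\}.\tag{10}$$

Then $f(x\mid\boldsymbol w)=1+\varepsilon\psi(x)\tilde u(\boldsymbol w)$ and $\mu_h(x,\boldsymbol w)=\varepsilon\,\mathbb E[\tilde v(V_t)\mid\boldsymbol W_t=\boldsymbol w]/f(x\mid\boldsymbol w)$.

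The vector $V_t$ is a linear contraction of $\boldsymbol W_t$ plus independent noise, so conditioning preserves the Lipschitz constant. No outcome depends on controls dated after it. Assumption 1(a)–(c) therefore holds for small $c_0$.

Moreover, $\boldsymbol Z_t$ is a function of the controls and i.i.d. noise at dates $t-h-1,\dots,t$. The maximal correlation of the controls at distance $k$ is at most $\bar\rho^k$. Hence $\alpha(k)\le\bar\rho^{k-h-1}$ for $k>h+1$, and Assumption 1(d) holds.

*Step 2: the mixtures are close.* Enlarge the data to $\boldsymbol W$ and $(X_t,Y_{t+h})_{t\in\mathcal T}$. Write $u_t=u(\boldsymbol W_t)$ and $v_t=v(V_t)$. By Lemma 3, replacing $\tilde u(\boldsymbol W_t)$ and $\tilde v(V_t)$ in (10) by $\sin u_t$ and $\sin v_t$ changes each mixture by $o(1)$ in total variation.

Condition on a path in $\mathcal E$. The vector $(u_t,v_t)_{t\in\mathcal T}$ is centered Gaussian, with cross-covariance $\pm\Psi/8$. Its marginal covariances $\Sigma_u$ and $\Sigma_v$ do not depend on the sign, and they dominate $I/2$ by (8).

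Replace $\Psi$ by its diagonal part $\Psi^\circ$. The covariance matrix becomes

$$\begin{pmatrix}\Sigma_u-I/4&0\\0&\Sigma_v-I/4\end{pmatrix}+\begin{pmatrix}I/4&\pm\Psi^\circ/8\\\pm\Psi^\circ/8&I/4\end{pmatrix}.\tag{11}$$

The first matrix dominates $I/4$, and the second is positive semidefinite by (9). The replacement has Frobenius norm $O(1/T)$. It therefore changes the Gaussian law by $O(T^{-2})$ in Kullback–Leibler divergence, and by $o(1)$ in total variation.

Under (11), the latent vector is a sum of two independent components. The law of the first does not depend on the sign. The second is independent across dates, with $N(0,1/4)$ marginals. Condition on the first and integrate out the second, one date at a time.

Each likelihood factor is a function of $u_t$ *plus* a function of $v_t$. Its integral thus depends only on the two marginals, and not on the sign. The two mixtures coincide under (11), so the original mixtures are $o(1)$ apart in total variation.

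*Step 3: the targets are separated.* Let $\mathbb E_W$ integrate over the controls with the tensors held fixed. Put $U=\mathbb E_W[\tilde u(\boldsymbol W_t)\tilde v(V_t)]$. From the formula for $\mu_h$,

$$\theta_h=-\varepsilon^2\{\psi(x_1)-\psi(x_0)\}\,(U+O(\varepsilon)),\tag{12}$$

where the remainder is at most $6\varepsilon$ in absolute value.

On $\mathcal E$, the conditional variances $\sigma_u^2$ and $\sigma_v^2$ of $u_t$ and $v_t$ are bounded by an absolute constant, and

$$\mathbb E[\sin u_t\sin v_t\mid\boldsymbol W]=\pm e^{-(\sigma_u^2+\sigma_v^2)/2}\sinh(\Psi_{tt}/8).$$

By (9) and Lemma 3, $\pm\mathbb EU\ge c_1$ for an absolute constant $c_1>0$.

To compute $\mathbb EU^2$, evaluate the same polynomials on a second, independent control path. With probability tending to one, all inner products between blocks of the two paths at date $t$ are at most $\delta$ in absolute value. The two Gaussian pairs then have cross-covariances $O(\delta)$. The expectation of a product of four sines is uniformly continuous in the covariance matrix on bounded sets. Hence $\mathbb EU^2=(\mathbb EU)^2+o(1)$.

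Choose $c_0\le c_1/24$. By (12), with prior probability tending to one, $|\theta_h|\ge c\varepsilon^2$ and the sign of $\theta_h$ identifies the prior. By Step 2, the sign of any estimator is wrong with probability at least $1/2-o(1)$ under one of the priors. Its worst-case error is therefore at least $c\varepsilon^2\asymp1/K$. ∎

### B.3 Three constructions

**Lower bounds in Theorem 1(a) and (c).** Take $V_t=\boldsymbol W_t$. The processes in Lemma 4 then satisfy (4), and they are i.i.d. when $h=0$ and $\rho=0$.

Let $n=\lceil C_3\sqrt{\log q/\Delta}\rceil$, where $C_3=\max\{1,3/\log(1/\bar\rho)\}$. Use $N=mn+1$ nodes: zero once, and each of $\rho,\dots,\rho^n$ repeated $m$ times. Set $K=C_0N$ and, in the notation of (6),

$$\chi(r)=r^K-I_K(r)=\sum_{k=1}^K\chi_kr^k.$$

There is no constant term because zero is a node.

In $i+1$ variables, $\Phi_{K-i}$ has $\binom Ki$ terms. By (7), the absolute coefficients of $I_K$ sum to at most $2^N4^{-N}=2^{-N}$. Thus $\sum_k|\chi_k|^{1/2}\le1+(N2^{-N})^{1/2}\le2$. By (6) and (7), we also have

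$$|\chi(r)|\le\prod_{j=1}^n|r-\rho^j|^m\quad\text{for }|r|\le\varrho.\tag{13}$$

With $\xi_k$ a Gaussian tensor of order $k$, define

$$u_1=\sum_k|\chi_k|^{1/2}\xi_k[\bar w,\dots,\bar w],\qquad v_1=\sum_k\operatorname{sign}(\chi_k)|\chi_k|^{1/2}\xi_k[\bar w,\dots,\bar w].$$

Then $\Psi_{st}=\chi(\bar w_s\cdot\bar w_t)$. On $\mathcal E$, we have $|\Psi_{tt}-1|\le1/2+o(1)$.

For $l=|s-t|\ge1$, the number $r=\bar w_s\cdot\bar w_t$ is within $\delta$ of $\rho^l$. So $|r|\le\varrho$, and every factor $|r-\rho^j|$ is at most one. We claim that $\prod_{j\le n}|r-\rho^j|\le2\delta$.

If $l\le n$ or $\rho^n\le\delta$, one of the factors is at most $2\delta$. Otherwise $\rho>\delta$, so $\Delta=\log(1/\rho)$, and the $j$th factor is at most $2\rho^j$. By the choice of $n$, the product is then at most $2^n\rho^{n^2/2}\le\rho^{n^2/4}\le\delta$. This proves the claim.

By (13), $|\Psi_{st}|\le(2\delta)^m\le T^{-2}$. Lemma 4 applies with $K\le C\log T/\sqrt{\Delta\log q}$. ∎

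**Lower bound in Theorem 1(b).** Define

$$\zeta_t=\frac{\bar w_{t-1}+\bar w_{t+1}}{\sqrt{2(1+\rho^2)}},\qquad\bar\lambda=\sqrt{\frac{2\rho^2}{1+\rho^2}}\le\varrho,\qquad\lambda=\sqrt{1-\bar\lambda^2},\qquad\eta_t=\frac{\bar w_t-\bar\lambda\zeta_t}{\lambda}.$$

The vector $V_t=\sqrt q\,(\eta_t,\zeta_t)$ is standard normal. It has $\eta_t$, $\zeta_t$ and $\bar w_t=\lambda\eta_t+\bar\lambda\zeta_t$ as blocks. For $l\ge1$, we have $(1+\rho^2)\rho^l=\rho(\rho^{l-1}+\rho^{l+1})$. Hence $\eta_t$ is uncorrelated with $\bar w_s$ for every $s\ne t$.

Take $K=C_0m$ and a single tensor $\xi$ of order $K$. For $S\subset\{1,\dots,K\}$, let $\xi_S$ be $\xi$ evaluated with $\eta$ in the slots belonging to $S$ and $\zeta$ in the others. Set

$$u_1=\xi[\bar w,\dots,\bar w],\qquad v_1=u_1-\sum_{|S|<m}\lambda^{|S|}\bar\lambda^{K-|S|}\xi_S=\sum_{|S|\ge m}\lambda^{|S|}\bar\lambda^{K-|S|}\xi_S.$$

By (7), the first expression for $v_1$ has size at most $5/4$. It also gives $|\Psi_{tt}-1|\le1/4+o(1)$ on $\mathcal E$. For $s\ne t$, the second expression gives

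$$|\Psi_{st}|=\Big|\sum_{i\ge m}\binom Ki(\lambda\eta_t\cdot\bar w_s)^i(\bar\lambda\zeta_t\cdot\bar w_s)^{K-i}\Big|\le2^K\delta^m\le T^{-2}.$$

Lemma 4 applies with $K\le C\log T/\log q$. ∎

**Proof of Theorem 3(b).** Here $q=T^{12}$, $\delta=T^{-3}$, $m=1$ and $V_t=\boldsymbol W_t$. Put $n=\lceil\log T\rceil$ and $K=\lceil3\log n/\log(\bar\rho/\underline\rho)\rceil$. Form $n$ disjoint groups of $q$ controls, with blocks $\bar w^1=\bar w,\bar w^2,\dots,\bar w^n$. Give group $i$ the root $\bar\rho(i/n)^{3/K}\in[\underline\rho,\bar\rho]$, and give the remaining controls the root $\bar\rho$.

The $K$th power of the root of group $i$ is $\tau_i=\bar\rho^K(i/n)^3$. The Lagrange weights for extrapolating from $\tau_1,\dots,\tau_n$ to zero are $a_i=\prod_{j\ne i}j^3/(j^3-i^3)$. They satisfy $\sum_ia_i=1$, and $\sum_ia_i\tau_i^l=0$ for $1\le l<n$. Moreover,

$$|a_i|=\frac{2(n!)^2}{(n-i)!\,(n+i)!}\prod_{j\ne i}\frac{j(j+i)}{j^2+ij+i^2}\le2(2/3)^{i-1},$$

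because every factor in the product is at most one, and those with $j<i$ are at most $2/3$. Thus $\sum_i|a_i|\le6$ and $\sum_i|a_i|^{1/2}\le8$.

With independent tensors $\xi_i$ of order $K$, let $u_1=\sum_i|a_i|^{1/2}\xi_i[\bar w^i,\dots,\bar w^i]$. Define $v_1$ in the same way, with the factors $\operatorname{sign}(a_i)$ inserted. On $\mathcal E$,

$$\Psi_{st}=\sum_ia_i\tau_i^{|s-t|}+O(KT^{-3}).$$

The sum equals one if $s=t$ and zero if $0<|s-t|<n$. Otherwise it is at most $6\bar\rho^{Kn}\le T^{-3}$ in absolute value. Lemma 4 applies with $K\asymp\log\log T$. ∎

### B.4 Lower bounds in Theorem 2

Use the prior from Step 1 of Lemma 4, with $V_t=\boldsymbol W_t$, $K=C_0m$ and $u_1=v_1=0$. Let $\boldsymbol W^*\sim\gamma$ be independent of everything else. With probability tending to one, (8) remains true after this point is added.

Condition on all the controls, including $\boldsymbol W^*$, and on $(u_t,v_t)_{t\in\mathcal T}$. Then $u(\boldsymbol W^*)$ and $v(\boldsymbol W^*)$ are normal with variances in $[1/2,2]$. After the replacement by sines in Step 2, the data carry no further information about them.

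There is an absolute constant $c_2>0$ with the following property. For any normal $\omega$ with variance in $[1/2,2]$ and any number $y$, we have $\mathbb P(|\sin\omega-y|>c_2)\ge1/2$. Every predictor of $\sin u(\boldsymbol W^*)$ or $\sin v(\boldsymbol W^*)$ therefore errs by more than $c_2$ with probability at least $1/2-o(1)$.

The second-moment argument of Step 3 gives $\int\tilde u\,d\gamma=o_p(1)$. Consequently,

$$\frac{\mu_h(x_0,\boldsymbol W^*)}{\varepsilon}=\sin v(\boldsymbol W^*)+O(\varepsilon)+o_p(1),\qquad\frac{1-\pi(x_0,\boldsymbol W^*)}{\varepsilon\psi(x_0)}=\sin u(\boldsymbol W^*)+O(\varepsilon)+o_p(1).$$

For small $c_0$, any estimator of either function has mean squared error at least $c\varepsilon^2$ at $\boldsymbol W^*$. This mean squared error is its $L^2(\gamma)$ risk averaged over the prior, and $\varepsilon^2\asymp\log q/\log T$. ∎
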